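# How Far Reshaping Can Take One Muon Step: A Fourth-Root Law on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can orthogonalize a gradient with $d$ entries in any $p\times q$ representation. Which representation moves the parameters closest to the minimizer? We study one exact-gradient step on a positive definite quadratic with isotropic Gaussian parameter error. Suppose the Hessian's log-eigenvalues follow a fixed, strictly decreasing $C^1$ profile. Then every isometric representation, under every rule for rescaling singular values, leaves an expected fraction at least $(C_\star-o(1))d^{-1/2}$ of the squared error, with $C_\star$ explicit. Exact polar attains this constant when the Hessian's eigendirections are sorted into an explicit multiple of $d^{1/4}$ rows, provided $d$ has such a divisor. Square and single-row representations leave a constant fraction. For power-law spectra, the corresponding exact-polar optimum has order $d^{-1/3}$, with order $d^{1/3}$ rows. For worst-case errors the comparison reverses. On every Hessian of condition number $\kappa$, exact polar with short side $p\ge2$ guarantees relative progress at most $273/(p\kappa)$, whereas a single row guarantees at least $1/\kappa$.

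## 1 Introduction

Muon replaces matrix momentum by its polar factor (Jordan et al., 2024), so its update depends on how the parameters are arranged. Chang et al. (2026) introduced Muse to vary this arrangement. Their family includes the original layout (Native), a near-square reshape (Square), narrower reshapes (Skinny), and a single row (Vector), which gives normalized momentum. They show that optimized single-step progress equals squared directional alignment with the parameter error. They then measure the alignment, and the best shape changes across their teacher–student experiments. In related work, Bogachev et al. (2026) use a nuclear-norm heuristic to select the most balanced unfolding of a tensor. These results leave a question open: **how much progress can a representation provide, and which representation provides it?**

We first bound the remaining error for every Hessian and every representation, under isotropic Gaussian error on a quadratic. Two costs appear. Orthogonalization can compensate for curvature differences between rows, but it pays for differences within a row. It also pays for chance correlations between the rows of the error. Adding rows can lower the first cost and raises the second.

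We next determine the optimal balance. The main difficulty is the lower bound, because a representation may mix coordinates arbitrarily and the singular values of the update may be chosen with knowledge of the minimizer. We use the fact that every such update $D$ makes $D^\top G$ and $DG^\top$ symmetric, where $G$ is the gradient. The extent to which the parameter error violates these symmetries can be computed exactly in mean square.

Our contributions are the following.

- **The optimal representation.** For smooth, strictly decreasing spectral profiles, we find the optimal expected residual and row count, including their leading constants. No singular-value rule improves on exact polar to leading order at the optimum (Theorem 3.2). For power-law spectra, we find the optimal exact-polar residual at every shape, up to constants (Theorem 3.3).
- **A limit for worst-case errors.** On every positive definite quadratic, the guaranteed single-step progress of exact polar is $O(1/(p\kappa))$, however the representation is matched to the Hessian. This order is attained (Theorem 3.4).

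Appendix A discusses earlier work and the classical tools used in the proofs.

## 2 A Framework for Comparing Representations

We write $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. Inner products are Frobenius, and $x_+=\max\{x,0\}$. For a compact SVD $G=\sum_i\sigma_iu_iv_i^\top$, set $\operatorname{Orth}(G)=\sum_iu_iv_i^\top$. Consider

$$f(W)=\tfrac12\langle W-W_\star,H(W-W_\star)\rangle,\qquad W\in\mathbb R^d,\quad d\ge16,$$

where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and $\kappa=\lambda_1/\lambda_d$.

### 2.1 Representations and spectral rules

A *representation* is a linear isometry $T:\mathbb R^d\to\mathbb R^{p\times q}$, with $pq=d$ and $p\le q$. It may depend on $H$, but not on the error. This class contains every reshape and entry shuffle in Muse. We work in represented coordinates: $E=T(W_0-W_\star)$, the symbol $H$ also denotes $THT^{-1}$, and $G=HE$.

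The *sorted representation* $T_p$ sends the eigenvectors of $H$, in order, to the matrix entries in row-major order. If $H$ is diagonal with nonincreasing entries, $T_p$ is an order-preserving reshape.

As in Chang et al. (2026, Equation (3)), optimized exact-polar progress is

$$\pi_T(E)=1-\min_{\eta\ge0}\frac{\|E-\eta\operatorname{Orth}(G)\|_F^2}{\|E\|_F^2}
=\frac{\langle E,\operatorname{Orth}(G)\rangle_+^2}{\|E\|_F^2\,\|\operatorname{Orth}(G)\|_F^2}.$$

Except in Section 3.4 and Appendix E, the entries of $E$ are independent standard Gaussians. Then $G$ has $p$ distinct positive singular values almost surely. Define the residuals

$$r_{\rm pol}(T)=1-\mathbb E\,\pi_T(E),\qquad
r_{\rm spec}(T)=\mathbb E\min_{z\in\mathbb R^p}\frac{\|E-\sum_iz_iu_iv_i^\top\|_F^2}{\|E\|_F^2}.$$

We have $r_{\rm spec}\le r_{\rm pol}$. A lower bound on $r_{\rm spec}$ applies to every *spectral rule*, meaning every update that keeps the singular vectors of $G$. This includes Newton–Schulz maps of any depth, with any step size.

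Both ratios depend only on $E/\|E\|_F$, which is independent of $\|E\|_F$. Each residual therefore equals its expected numerator divided by $d$.

### 2.2 Curvature between and within rows

Split $H$ into $q\times q$ blocks $H_{ij}$ indexed by pairs of represented rows. Set

$$A_{ij}=\frac{\operatorname{tr}H_{ij}}q,\qquad N=H-A\otimes I_q.$$

Thus $G=AE+NE$. The symmetric matrix $A$ has spectrum in $[\lambda_d,\lambda_1]$, and every block of the operator $N$ has trace zero.

For $x\in\mathbb R^d$, let $\bar x_j$ be its mean on $I_j=\{(j-1)q+1,\dots,jq\}$. Define

$$V_p(x)=\sum_{j=1}^p\sum_{k\in I_j}(x_k-\bar x_j)^2,\qquad S_q=\sum_{k\le q}\lambda_k^2.$$

In particular, $V_1(\lambda)/d$ is the variance of the whole spectrum.

## 3 Optimal Representations and Single-Step Progress

We begin with finite-dimensional bounds for an arbitrary representation. We then optimize them for two families of spectra, and finally turn to worst-case errors.

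### 3.1 Within-row curvature and aspect ratio

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every $H\succ0$ and every representation $T$,*

$$r_{\rm spec}(T)\ge c\,\frac{q\|N\|_F^2+(p-2)_+V_1(\lambda)}{dS_q},\tag{1}$$

$$c\,\frac{p-1}q\le r_{\rm pol}(T)\le C\left(\kappa^2\frac{p-1}q+\frac{\|N\|_F^2}{d\lambda_d^2}\right).\tag{2}$$

*Moreover, $\|N\|_F^2\ge V_p(\lambda)$, with equality for $T_p$.*

The proof is in Appendix B.

**Remark 3.1.** Since $S_q\le q\lambda_1^2$, the exact-polar residual lies between $c$ and $C\kappa^2$ times

$$\frac{p-1}q+\frac{\|N\|_F^2}{d\lambda_1^2}.$$

For bounded $\kappa$, it therefore tends to zero if and only if both terms do.

### 3.2 The fourth-root law

To balance the two costs, we specify how the spectrum behaves as $d\to\infty$.

**Assumption 3.1.** *For a fixed, strictly decreasing $g\in C^1[0,1]$, we have $\max_k|\log\lambda_k-g(k/d)|=o(d^{-1/4})$.*

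Two functionals of the profile determine the answer:

$$\Gamma=\int_0^1g'(x)^2\,dx,\qquad
\tau=\int_0^1\!\!\int_0^1\tanh^2\!\left(\frac{g(x)-g(y)}2\right)dx\,dy.$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Infima below range over all representations of shape $p\times q$.*

*(i) There are $c,C>0$, depending only on $g$, such that for all large $d$ and every shape,*

$$c\left(\frac1{p^2}+\frac pq\right)\le\inf_Tr_{\rm spec}(T)\le r_{\rm pol}(T_p)\le C\left(\frac1{p^2}+\frac pq\right).$$

*(ii) If $p\asymp d^{1/4}$, both $\inf_Tr_{\rm spec}(T)$ and $r_{\rm pol}(T_p)$ equal*

$$\frac{\Gamma}{12p^2}+\frac{(1+\tau)p}{4q}+o(d^{-1/2}).\tag{3}$$

*(iii) Set*

$$C_\star=\sqrt{\frac{\Gamma(1+\tau)}{12}},\qquad p_\star=\left(\frac{\Gamma d}{3(1+\tau)}\right)^{1/4}.$$

*Every sequence of representations, of any shapes, has $r_{\rm spec}(T)\ge(C_\star-o(1))d^{-1/2}$. Asymptotic equality requires $p\sim p_\star$. Along dimensions with a divisor $p\sim p_\star$, we have $r_{\rm pol}(T_p)\sim C_\star d^{-1/2}$.*

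The proof is in Appendix C.

**Remark 3.2.** The first term of (3) is the error from approximating the log-spectrum by $p$ levels. The term $p/(4q)$ is the small-aspect-ratio Marchenko–Pastur loss. The additional $\tau p/(4q)$ arises because unequal row curvatures rotate the polar factor. Since $\kappa$ is bounded here, part (i) also holds for the relative objective gap.

> **Claim 1.** Under Assumption 3.1 and isotropic Gaussian error, exact polar on sorted rows, with $p\sim p_\star$, is asymptotically optimal for one step among all representations and all spectral rules.

### 3.3 Power-law spectra

We next let the condition number grow polynomially with the dimension. The upper bound in (2) is then too weak, and we replace it by a determinant estimate that does not depend on the row scales.

**Theorem 3.3.** *Let $\lambda_k=k^{-\alpha}$, with $\alpha>0$. There are $c_\alpha,C_\alpha>0$ such that, for every $d\ge16$ and every shape,*

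$$c_\alpha\left(\frac1p+\frac pq\right)\le\inf_Tr_{\rm pol}(T)\le r_{\rm pol}(T_p)\le C_\alpha\left(\frac1p+\frac pq\right).$$

*Hence every representation has exact-polar residual $\Omega(d^{-1/3})$. This order is attainable exactly at the shapes with $p\asymp d^{1/3}$.*

The proof is in Appendix D. The exponent changes because the largest $q$ eigenvalues never become nearly equal, which costs a constant fraction of one row.

### 3.4 Worst-case errors

The preceding gains concern typical errors. For Vector, the classical Kantorovich inequality gives the worst case:

$$\inf_{E\ne0}\frac{\langle E,HE\rangle^2}{\|E\|_F^2\|HE\|_F^2}=\frac{4\kappa}{(1+\kappa)^2}\ge\frac1\kappa.\tag{4}$$

No representation removes this dependence on $\kappa$, on any Hessian.

**Theorem 3.4.** *For every $H\succ0$ and every representation with $p\ge2$,*

$$\inf_{E\ne0}\pi_T(E)\le\frac{273}{p\kappa}.$$

*If $N=0$, the infimum is at least $1/(p\kappa)$.*

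The proof is in Appendix E.

**Remark 3.3.** Controlling the energy of each row does not by itself cause this barrier. Suppose $H=A\otimes I_q$ with $A$ diagonal, and let $D$ normalize each nonzero gradient row, as in RMNP (Deng et al., 2026). Then $\langle E,D\rangle=\sum_i\|E_{i,:}\|_2\ge\|E\|_F$ and $\|D\|_F^2\le p$. Its progress is at least $1/p$ for every $\kappa$.

> **Claim 2.** For $p>273$, exact polar has strictly smaller worst-case single-step progress than Vector on every positive definite quadratic.

## 4 An Example with Graded Row Curvature

We apply the results to an uncoupled row-block objective of the kind studied by Chang et al. (2026). For $W\in\mathbb R^{n\times n}$ and fixed $\ell>0$, let

$$f(W)=\frac12\sum_{i=1}^ne^{-\ell i/n}\|W_{i,:}\|_2^2.$$

Assumption 3.1 holds with $g(x)=-\ell x$, giving $\Gamma=\ell^2$ and $\tau=1-8\ell^{-2}\log\cosh(\ell/2)$.

### 4.1 Order-preserving reshaping

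Native matches this Hessian perfectly, in the sense that $N=0$. Nevertheless, Theorem 3.2(i) shows that it leaves a constant fraction of the squared error under every spectral rule. The same holds for Vector, and for reshapes that keep a fixed fraction of the rows. Merging consecutive rows until $p\asymp\sqrt n$ remain gives exact-polar residual $\Theta(1/n)$.

For scale, take $n=1024$ and $e^\ell=1000$. The leading terms give $p_\star\approx57$ and a residual of about $0.24\%$. Vector's limiting residual is $1-(2/\ell)\tanh(\ell/2)\approx71\%$. These numbers evaluate asymptotic formulas and are not finite-size guarantees.

### 4.2 Entry shuffling

Now permute the entries uniformly at random, at any fixed shape. Then $\|N\|_F^2$ is $1/q$ times the sum of squared curvature differences over unordered pairs sharing a row. Each squared difference has mean $2V_1(\lambda)/(d-1)$, so

$$\mathbb E\|N\|_F^2=\frac{d-p}{d-1}V_1(\lambda)\asymp d.$$

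By (1), the residual averaged over shuffles is bounded below by a constant. The gain thus requires both the shape and the entry organization.

## 5 Discussion

On the quadratics studied here, the number of rows acts like the number of bins in a histogram. For smooth spectra and isotropic error, the best single step comes from a shape far narrower than square, and optimizing its singular values gives no leading-order improvement over exact polar.

These conclusions concern one step with exact gradients. Such comparisons need not predict long trajectories (Gonon et al., 2026). The attaining representation uses the ordered eigenbasis of the Hessian, and is a plain reshape when diagonal curvature is graded along the entry order. The lower bounds on $r_{\rm spec}$ cover five-step Newton–Schulz, but we prove attainment only for exact polar.

# Appendix

## A More Related Work

► **Matrix representations.** Chang et al. (2026) supply the representation framework, the progress measure, and the isotropic error model. Their Marchenko–Pastur calibration contains the aspect-ratio loss of exact polar, with alignment entered as a measured quantity. Our results determine the optimal alignment from the Hessian. They also show that the balanced shapes favored by Bogachev et al. (2026) are far from optimal for this criterion on the spectra considered here.

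► **Single-step analyses.** Ma et al. (2024) show that gradient whitening is robust to conditioning on matrix quadratics. The underlying identity, $\operatorname{Orth}(AQ)=Q$ for $A\succ0$ and $QQ^\top=I$, is the starting point of our upper bounds. Davis & Drusvyatskiy (2025) and Shulgin et al. (2026) compare polar and Euclidean steps. Su (2025), Xu (2026), and Zeng (2026) study when orthogonalization is optimal in one-step models. These works take the matrix layout as given, whereas we optimize over it.

► **Classical tools.** The definition of $r_{\rm spec}$ parallels the oracle for rotation-equivariant covariance estimation (Ledoit & Péché, 2011). The constant $1/12$ is familiar from quantization (Bennett, 1948). Inequality (7) is a polar perturbation estimate of a standard type (Li, 1995). Lemma C.3 adapts the argument of Hoffman & Wielandt (1953), and the right side of (11) is Stein's loss (James & Stein, 1961).

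## B Proof of Theorem 3.1

We use three standard facts.

1. A vector-valued Gaussian polynomial $Y$ of degree at most two satisfies $\|Y\|_{L^k}\le(k-1)\|Y\|_{L^2}$ for $k\ge2$ (hypercontractivity; Janson, 1997). Interpolating with $k=4$ gives $\|Y\|_{L^2}\le9\|Y\|_{L^1}$.
2. We have $\mathbb E\|E\|_2\le\sqrt p+\sqrt q$ (Davidson & Szarek, 2001). The Gaussian Poincaré inequality then gives $\mathbb E\|E\|_2^2\le5q$.
3. For symmetric matrices, Frobenius distance is at least the Euclidean distance between their ordered spectra (Hoffman & Wielandt, 1953).

If $Y$ is as in Fact 1 and $\|Y\|_F\le2\xi\zeta$ for nonnegative random variables $\xi,\zeta$, Cauchy–Schwarz gives

$$\mathbb E\|Y\|_F^2\le324\,\mathbb E\xi^2\,\mathbb E\zeta^2.\tag{5}$$

**Two symmetry defects.** Let $R$ be the residual after projecting $E$ onto $\operatorname{span}\{u_iv_i^\top\}$, so $\mathbb E\|R\|_F^2=d\,r_{\rm spec}$. For $D$ in this span, $D^\top G$ and $DG^\top$ are symmetric. Hence

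$$Y_1:=E^\top G-G^\top E=R^\top G-G^\top R,\qquad Y_2:=EG^\top-GE^\top=RG^\top-GR^\top.$$

Both have Frobenius norm at most $2\|G\|_2\|R\|_F$.

Let $K_{ab}=e_ae_b^\top-e_be_a^\top\in\mathbb R^{q\times q}$. The $(a,b)$ entry of $Y_1$ is the quadratic form $\langle E,(I\otimes K_{ab})HE\rangle$. Its matrix has trace zero, and its symmetric part is half the commutator $[I\otimes K_{ab},H]$. A centered Gaussian quadratic form with symmetric matrix $M$ has second moment $2\|M\|_F^2$. Therefore

$$\mathbb E\|Y_1\|_F^2=\sum_{a<b}\|[I\otimes K_{ab},H]\|_F^2=\sum_{i,j}\sum_{a<b}\|[K_{ab},N_{ij}]\|_F^2.$$

Direct multiplication gives

$$\sum_{a<b}K_{ab}^2=-(q-1)I,\qquad\sum_{a<b}K_{ab}XK_{ab}=X^\top-(\operatorname{tr}X)I.$$

For traceless $X$, it follows that

$$\sum_{a<b}\|[K_{ab},X]\|_F^2=2(q-1)\|X\|_F^2+2\operatorname{tr}(X^2)\ge2(q-2)\|X\|_F^2.$$

Thus $\mathbb E\|Y_1\|_F^2\ge2(q-2)\|N\|_F^2$.

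Exchanging rows and columns gives $\mathbb E\|Y_2\|_F^2\ge2(p-2)_+\|H-I\otimes A'\|_F^2$, where $A'=p^{-1}\sum_iH_{ii}$. Let $\bar\lambda=\operatorname{tr}H/d$ and $L=(A-\bar\lambda I)\otimes I$. Then $\langle H-I\otimes A',L\rangle=\|L\|_F^2$, so

$$\|H-I\otimes A'\|_F^2\ge\|L\|_F^2=V_1(\lambda)-\|N\|_F^2.$$

Using $q\ge4$ and $q\ge p$, we obtain

$$\mathbb E\|Y_1\|_F^2+\mathbb E\|Y_2\|_F^2\ge\tfrac q2\|N\|_F^2+(p-2)_+V_1(\lambda).\tag{6}$$

**The gradient's spectral norm.** Split $H=H'+H''$ spectrally, with $H'$ retaining the largest $q$ eigenvalues. Then $\mathbb E\|H'E\|_2^2\le\mathbb E\|H'E\|_F^2=S_q$. Since $\|H''\|_2\le\lambda_q$, the matrix $\lambda_qE$ has the law of $H''E$ plus an independent centered Gaussian matrix. Jensen's inequality and Fact 2 give $\mathbb E\|H''E\|_2^2\le5q\lambda_q^2\le5S_q$. Hence $\mathbb E\|G\|_2^2\le12S_q$. Together with (5) and (6), this proves (1).

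**The lower bound in (2).** Let $s_i$ be the singular values of $E$, with mean $\bar s$, and let $Q=\operatorname{Orth}(G)$. Since $\|Q\|_F^2=p$ and $\langle E,Q\rangle\le\sum_is_i$, every $\eta\ge0$ satisfies

$$\|E-\eta Q\|_F^2\ge\sum_i(s_i-\eta)^2\ge\sum_i(s_i-\bar s)^2=:\zeta^2.$$

The traceless part $Y$ of $EE^\top$ obeys $\|Y\|_F\le\|EE^\top-\bar s^2I\|_F\le2\|E\|_2\zeta$. Also, $\mathbb E\|Y\|_F^2=q(p-1)(p+2)$. Inequality (5) gives $\mathbb E\zeta^2\ge c\,p(p-1)$, and we divide by $d$.

**The upper bound in (2).** Let $Q_0=\operatorname{Orth}(E)$ and $s>0$. Write $G=sAQ_0+\Delta$, where $\Delta=A(E-sQ_0)+NE$. Spectral–nuclear duality gives $\langle G,Q-Q_0\rangle\ge0$. Since $\langle AQ,Q\rangle=\langle AQ_0,Q_0\rangle=\operatorname{tr}A$,

$$\tfrac s2\langle A(Q-Q_0),Q-Q_0\rangle=s\langle AQ_0,Q_0-Q\rangle\le\langle\Delta,Q-Q_0\rangle.$$

Hence $s\|Q-Q_0\|_F\le2\|\Delta\|_F/\lambda_d$, and

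$$\|E-sQ\|_F\le(1+2\kappa)\|E-sQ_0\|_F+2\|NE\|_F/\lambda_d.\tag{7}$$

For $p=1$, take $s=\|E\|_F$, so the first term vanishes. For $p\ge2$, take $s=\sqrt q$. Then $\|E-sQ_0\|_F^2\le\|EE^\top-qI\|_F^2/q$, whose mean is $p(p+1)\le3p(p-1)$. Since $\mathbb E\|NE\|_F^2=\|N\|_F^2$, the bound follows.

**Optimality of sorting for $\|N\|_F$.** Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A$. Fact 3 gives

$$\|N\|_F^2\ge\sum_j\sum_{k\in I_j}(\lambda_k-a_j)^2\ge V_p(\lambda).\tag{8}$$

For $T_p$, the Hessian is diagonal and $a_j=\bar\lambda_j$, so equality holds. ∎

## C Proof of Theorem 3.2

Assumption 3.1 holds throughout this appendix. In particular, all eigenvalues of $H$ and $A$ lie in a fixed compact subset of $(0,\infty)$.

### C.1 Approximating the spectrum by $p$ levels

**Lemma C.1.** *Let $\varphi\in C^1[0,1]$ be strictly decreasing, and let $x_k=\varphi(k/d)+o(d^{-1/4})$ uniformly in $k$. Uniformly over shapes,*

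$$c/p-o(d^{-1/4})\le\sqrt{V_p(x)/d}\le C/p+o(d^{-1/4}),$$

*where $c,C>0$ depend only on $\varphi$. If $p\asymp d^{1/4}$, then $V_p(x)\sim\frac d{12p^2}\int_0^1\varphi'^2$.*

*Proof.* The function $\sqrt{V_p}$ is a seminorm dominated by the Euclidean norm. It therefore suffices to treat $x_k=\varphi(k/d)$.

Suppose $p\to\infty$. On $I_j$, the sequence differs by $o(1/p)$, uniformly, from an arithmetic progression with increment $\varphi'(j/p)/d$. That progression has centered sum of squares $\varphi'(j/p)^2q(q^2-1)/(12d^2)$. Summing gives $p^2V_p/d\to\frac1{12}\int\varphi'^2$.

For fixed $p$, Riemann sums show that $V_p/d$ has a finite positive limit. Every sequence of shapes has a subsequence of one of these two kinds, which gives the uniform bounds. ∎

### C.2 Expansion of the residual

The next two lemmas concern sequences of representations with

$$p\asymp d^{1/4},\qquad\|N\|_F=O(p).\tag{9}$$

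Thus $q\asymp p^3$. An orthogonal change of basis on the left changes neither residual, so take $A=\operatorname{diag}(a_1,\dots,a_p)$ in nonincreasing order. By (8) and $\|N\|_F^2=o(d)$, the empirical law of the $a_i$ converges to the law of $e^{g(x)}$ for uniform $x\in[0,1]$. This law has no atoms.

**Lemma C.2.** *Under (9), both $d\,r_{\rm spec}(T)$ and $d\,r_{\rm pol}(T)$ equal*

$$\|(A^{-1}\otimes I)N\|_F^2+\frac{1+\tau}4p^2+o(p^2).$$

*Proof.* Write $\mathcal O(s)$ for a random matrix whose Frobenius norm is $O(s)$ in every fixed $L^k$. By Hölder's inequality, these orders multiply. Set

$$X=E/\sqrt q,\qquad Z=XX^\top-I,\qquad F=A^{-1}(NE)/\sqrt q,\qquad Q=\operatorname{Orth}(G).$$

*Sizes of the terms.* We have $\mathbb EZ_{ij}^2=(1+\delta_{ij})/q$ and $\mathbb E\|F\|_F^2=\|(A^{-1}\otimes I)N\|_F^2/q$. By Fact 1, both $Z$ and $F$ are $\mathcal O(p^{-1/2})$. By (7), so is $X-Q$.

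The $(i,j)$ entry of $(NE)E^\top$ has mean $\operatorname{tr}N_{ij}=0$ and variance at most $2\sum_l\|N_{il}\|_F^2$. Hence $\mathbb E\|FX^\top\|_F^2=O(p\|N\|_F^2/q^2)=O(p^{-3})$. It follows that

$$FX^\top=\mathcal O(p^{-3/2}),\qquad FQ^\top=FX^\top-F(X-Q)^\top=\mathcal O(p^{-1}).$$

*The polar step.* Write $G/\sqrt q=PQ$ with $P\succ0$, and set $M=A^{-1}P-I$. Since $G/\sqrt q=A(X+F)$, we have the exact identity

$$X-Q=MQ-F.$$

Thus $M=\mathcal O(p^{-1/2})$. Expanding $(X+F)(X+F)^\top=(I+M)(I+M)^\top$ gives

$$M+M^\top=Z+\mathcal O(p^{-1}).$$

Because $AM=P-A$ is symmetric, $M_{ij}=\frac{a_j}{a_i+a_j}(M+M^\top)_{ij}$. Also, $\langle MQ,F\rangle=\langle M,FQ^\top\rangle=\mathcal O(p^{-3/2})$. Therefore

$$q\,\mathbb E\|X-Q\|_F^2=\|(A^{-1}\otimes I)N\|_F^2+\sum_{i,j}\frac{a_j^2}{(a_i+a_j)^2}+O(p^{3/2}).\tag{10}$$

Symmetrizing in $i,j$, the sum equals

$$\frac14\sum_{i,j}\left[1+\left(\frac{a_i-a_j}{a_i+a_j}\right)^2\right]=\frac{1+\tau}4p^2+o(p^2).$$

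*Optimizing the singular values.* The left singular vectors $u_i$ of $G$ are eigenvectors of $P$, and $v_i=Q^\top u_i$. Replacing $Q$ by the best spectral update lowers $\|X-Q\|_F^2$ by

$$\sum_i\big(u_i^\top(X-Q)Q^\top u_i\big)^2.$$

The matrix $(X-Q)Q^\top=M-FQ^\top$ has symmetric part $Z/2+\mathcal O(p^{-1})$. The expected improvement is therefore at most $\mathbb E\|\widetilde Z\|_F^2+O(p^{-2})$, where

$$\widetilde Z=\sum_i(u_i^\top Zu_i)u_iu_i^\top.$$

Call an entry $(i,j)$ *near* if $|a_i-a_j|\le p^{-1/4}$, and *far* otherwise. The limiting law has no atoms, so there are $o(p^2)$ near entries. Hence $\mathbb E\|Z_{\rm near}\|_F^2=o(1/p)$. Since $\widetilde Z$ commutes with $P$,

$$\|\widetilde Z_{\rm far}\|_F\le p^{1/4}\|[A,\widetilde Z]\|_F\le2p^{1/4}\|A-P\|_F\|\widetilde Z\|_F.$$

Splitting $\|\widetilde Z\|_F^2=\langle\widetilde Z,Z\rangle$ into near and far entries gives

$$\|\widetilde Z\|_F\le\|Z_{\rm near}\|_F+2p^{1/4}\|AM\|_F\|Z\|_F.$$

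The last term is $\mathcal O(p^{-3/4})$, so the expected improvement is $o(1/p)$. After multiplication by $q$, it is $o(p^2)$. Finally, $d\,r_{\rm pol}$ lies between $d\,r_{\rm spec}$ and the left side of (10). ∎

### C.3 A relative spectral bound

**Lemma C.3.** *Under (9),*

$$\|(A^{-1}\otimes I)N\|_F^2\ge(1-o(1))\frac{\Gamma d}{12p^2},$$

*with asymptotic equality for $T_p$.*

*Proof.* Let $x_k$ be orthonormal eigenvectors of $H$. Let $y_l$ be orthonormal eigenvectors of $A\otimes I$, with eigenvalues $\tilde a_l$. Then

$$\|(A^{-1}\otimes I)N\|_F^2=\sum_{k,l}\langle x_k,y_l\rangle^2(\lambda_k/\tilde a_l-1)^2,$$

and the weights form a doubly stochastic matrix.

Fix $\varepsilon\in(0,1)$. Let $h(t)=t^2$ for $|t|\le\theta$ and $h(t)=2\theta|t|-\theta^2$ otherwise. For a small enough fixed $\theta>0$,

$$(e^t-1)^2\ge(1-\varepsilon)h(t)$$

on a fixed interval containing every $\log(\lambda_k/\tilde a_l)$. Indeed, $h(t)\le t^2$ handles a neighborhood of zero, and $h(t)\le2\theta|t|$ handles the rest.

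By Birkhoff's theorem, the weighted sum of $h(\log\lambda_k-\log\tilde a_l)$ is at least its minimum over permutations. Since $h$ is convex, the order-preserving matching attains that minimum. Thus

$$\|(A^{-1}\otimes I)N\|_F^2\ge(1-\varepsilon)\sum_j\sum_{k\in I_j}h(\log\lambda_k-\log a_j).$$

Move $\log a_j$ to the nearest point of the interval spanned by $\{\log\lambda_k:k\in I_j\}$. No summand increases. These intervals have length $O(1/p)$, so for large $d$ every argument then lies in $[-\theta,\theta]$. The double sum is therefore at least $V_p(\log\lambda)$. Apply Lemma C.1 and let $\varepsilon\downarrow0$.

For $T_p$, the sequence $\lambda_k/a_j-1$ has mean zero on each $I_j$ and equals $\log\lambda_k-\log a_j+O(p^{-2})$. Its Euclidean norm is thus $\sqrt{V_p(\log\lambda)}+O(\sqrt d/p^2)$, which gives asymptotic equality. ∎

### C.4 Completing the proof

For (i), apply Lemma C.1 with $\varphi=e^g$ in Theorem 3.1, using $S_q\le q\lambda_1^2$ and $V_1(\lambda)\asymp d$. This gives

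$$r_{\rm spec}(T)\ge c\left(\frac1{p^2}+\frac{(p-2)_+}q\right)-o(d^{-1/2}),\qquad
r_{\rm pol}(T_p)\le C\left(\frac1{p^2}+\frac pq\right)+o(d^{-1/2}).$$

For $p\ge3$, we have $p-2\ge p/3$. For $p\le2$, we have $p/q\le4/d$. The remainders are absorbed because $p^{-2}+p/q\ge2d^{-1/2}$.

For (ii), choose $T$ within $1/d$ of the infimum. By (i), both $T$ and $T_p$ have $r_{\rm spec}=O(d^{-1/2})$. Then (1) gives $\|N\|_F^2=O(\sqrt d)=O(p^2)$ for both. Condition (9) holds, and Lemmas C.2 and C.3 give (3).

For (iii), consider any subsequence on which $\sqrt d\,r_{\rm spec}(T)$ is bounded. Part (i) forces $p\asymp d^{1/4}$ along it. The leading expression in (3) equals

$$\frac{C_\star}{2\sqrt d}\left(\frac{p_\star^2}{p^2}+\frac{p^2}{p_\star^2}\right).$$

The parenthesis is at least $2$, and tends to $2$ exactly when $p\sim p_\star$. All three assertions follow. ∎

## D Proof of Theorem 3.3

**Lower bound.** Pair each $k\le q/4$ with $k'=k+\lceil q/2\rceil$. These pairs are disjoint, lie in $I_1$, and satisfy $k'\ge3k$. Hence

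$$V_p(\lambda)\ge\frac12(1-3^{-\alpha})^2\sum_{k\le q/4}\lambda_k^2\ge\frac1{16}(1-3^{-\alpha})^2S_q.$$

Inequalities (1) and (8) give $r_{\rm pol}\ge c_\alpha/p$. Combining this with the lower bound in (2), and using $1/q\le1/p$, proves the claim.

**A determinant estimate.** Suppose $G=\Lambda Y$ has full row rank, with $\Lambda$ positive diagonal. Write $G=PQ$ with $Q=\operatorname{Orth}(G)$. The matrix $YQ^\top=\Lambda^{-1}P$ has positive eigenvalues with product $\det(YY^\top)^{1/2}$. Applying $t\ge1+\log t$ to them gives $\langle Y,Q\rangle\ge p+\frac12\log\det(YY^\top)$. Therefore

$$\|Y-Q\|_F^2\le\|Y\|_F^2-p-\log\det(YY^\top).\tag{11}$$

We also need the following bound, for a standard Gaussian vector $\xi$ and nonzero $K\succeq0$:

$$\mathbb E\log(\xi^\top K\xi)\ge\log\operatorname{tr}K-C\,\frac{\|K\|_2}{\operatorname{tr}K}.\tag{12}$$

To prove it, let $t=\xi^\top K\xi/\operatorname{tr}K$. This is a convex combination of squared standard Gaussians. It has mean one and variance at most $2\|K\|_2/\operatorname{tr}K$, and convexity gives $\mathbb Et^{-1/4}\le\mathbb E|\xi_1|^{-1/2}<\infty$. For every $t>0$,

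$$t-1-\log t\le C(t-1)^2(1+t^{-1/8}).$$

Taking expectations and applying Cauchy–Schwarz and Fact 1 proves (12).

**Upper bound.** We may assume $4^\alpha p/q\le1/2$, since otherwise $r_{\rm pol}\le1$ suffices. In the sorted representation, let $\lambda_{ib}$ be the curvature of entry $(i,b)$. Set

$$w_{ib}=\frac{\lambda_{ib}^2}{\sum_{b'}\lambda_{ib'}^2},\qquad Y_{ib}=\sqrt{w_{ib}}\,E_{ib},\qquad X=E/\sqrt q.$$

Then (11) applies, and $\mathbb E\|Y\|_F^2=p$.

Within row $i\ge2$, curvatures differ by a factor at most $\rho_i=(i/(i-1))^\alpha$. Thus $w_{ib}\le4^\alpha/q$ in those rows, and

$$\mathbb E\|X-Y\|_F^2=\sum_{i,b}\big(\sqrt{w_{ib}}-q^{-1/2}\big)^2\le2+\sum_{i\ge2}(\rho_i-1)^2\le C_\alpha.$$

The determinant of $YY^\top$ is the product of the squared distances from each row to the span of its predecessors. Given those predecessors, the $i$th factor is $\xi^\top K_i\xi$, where

$$K_i=\operatorname{diag}(w_i)^{1/2}\,\Pi_i\operatorname{diag}(w_i)^{1/2}$$

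and $\Pi_i$ is an orthogonal projection of corank $i-1$.

For $i=1$, we have $\operatorname{tr}K_1=1$, so the expected logarithm is at least $-C$. For $i\ge2$, we have $\|K_i\|_2\le4^\alpha/q$ and $\operatorname{tr}K_i\ge1-(i-1)4^\alpha/q\ge1/2$. By (12), the expected logarithm is at least $-C_\alpha i/q$.

Inequality (11) now gives $\mathbb E\|Y-Q\|_F^2\le C_\alpha(1+p^2/q)$. With step size $\sqrt q$,

$$r_{\rm pol}(T_p)\le\frac{\mathbb E\|X-Q\|_F^2}p\le C_\alpha\left(\frac1p+\frac pq\right).$$

The final assertion follows from $p/q=p^2/d$. ∎

## E Proof of Theorem 3.4

The proof finds one rank-one matrix on which $H^{-1}$ is small. Uniform progress then forces $H^{-1}$ to be small on all rank-one matrices, and hence everywhere.

Rescale so that $B=H^{-1}$ has extreme eigenvalues $1$ and $\kappa$. Set $\mu=\sqrt{p\inf_E\pi_T(E)}$, and assume $\mu>0$. Write $b(x)=\langle Bx,x\rangle$.

**Rank-one consequences of uniform progress.** If $UU^\top=I_p$ and $S\succ0$, then $\operatorname{Orth}(SU)=U$. Taking $E=B(SU)$ gives $\langle B(SU),U\rangle\ge\mu\|B(SU)\|_F$. Now let $S\to uu^\top$. For every $x=uv^\top$ with unit $u,v$,

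$$\langle Bx,U\rangle\ge\mu\|Bx\|_F\qquad\text{whenever }UU^\top=I_p,\ U^\top u=v.\tag{13}$$

These matrices $U$ have the form $x+U'$, where $U'$ is an arbitrary co-isometry from $v^\perp$ onto $u^\perp$. Minimizing over $U'$ gives

$$b(x)-\|(I-uu^\top)(Bx)(I-vv^\top)\|_*\ge\mu\|Bx\|_F.\tag{14}$$

In particular, $\mu\le1$.

**A starting matrix.** Let $X$ be an eigenvector of $B$ with eigenvalue $1$. Write its SVD as $X=\sum_{i=1}^p\sigma_ix_i$, with unit rank-one terms $x_i$ and zero coefficients allowed. For $U=\sum_ix_i$,

$$\sum_i\sigma_i\langle Bx_i,U\rangle=\langle X,U\rangle=\sum_i\sigma_i.$$

Some term $x=uv^\top$ therefore has $\langle Bx,U\rangle\le1$. By (13), $\|Bx\|_F\le1/\mu$.

**Changing one factor.** Take unit vectors $u'\perp u$ and $v'\perp v$. Set $y=uv'^\top$, $y'=u'v^\top$, and $z=u'v'^\top$. Let $\Pi$ project onto $\operatorname{span}\{v,v'\}$, and let $K=vv'^\top-v'v^\top$. The rotation

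$$R_\theta=I+(\cos\theta-1)\Pi+\sin\theta\,K$$

satisfies $xR_\theta=\cos\theta\,x+\sin\theta\,y$.

Apply (13) to the pairs $(xR_{\pm\theta},UR_{\pm\theta})$, with $0<\theta<\pi/2$, and average. The triangle inequality gives

$$\begin{aligned}
\mu\sin\theta\,\|By\|_F
&\le\cos\theta\,\langle Bx,U\rangle+\cos\theta(\cos\theta-1)\langle Bx,U\Pi\rangle+\sin^2\theta\,\langle By,UK\rangle\\
&\le1+\sqrt2\sin^2\theta\left(\frac1{2\mu}+\|By\|_F\right).
\end{aligned}$$

The second line uses $\|U\Pi\|_F,\|UK\|_F\le\sqrt2$ and $\cos\theta(1-\cos\theta)\le\frac12\sin^2\theta$. Choosing $\sin\theta=\mu/3$ yields

$$\mu^2\|By\|_F\le\frac{9(1+\sqrt2/18)}{3-\sqrt2}<7.$$

Rotating on the left gives the same estimate for $y'$. Thus $b(x),b(y),b(y')\le m:=7/\mu^2$.

**Changing both factors.** For $s,t\in\{\pm1/\sqrt2\}$, define

$$w=(u+su')(v+tv')^\top,\qquad w'=\tfrac12(u-2su')(v-2tv')^\top.$$

These matrices have equal norms, orthogonal left factors, and orthogonal right factors. Hence (14) gives $\langle Bw,w'\rangle\le b(w)$. Averaging over the four sign choices removes all cross terms:

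$$\tfrac12\big(b(x)-b(y)-b(y')+b(z)\big)\le b(x)+\tfrac12b(y)+\tfrac12b(y')+\tfrac14b(z).$$

Therefore $b(z)\le10m$.

For suitable $u',v'$, any unit rank-one matrix $w$ is a combination of $x,y,y',z$ with a unit coefficient vector. Since $\sqrt b$ is a norm, Cauchy–Schwarz gives $b(w)\le13m$.

**All matrices.** Let $w=\hat u\hat v^\top$ with unit factors. Cauchy–Schwarz for the form $b$ gives $\langle Bw,w''\rangle\le13m$ for every unit rank-one $w''$. Thus $\|Bw\|_2\le13m$. Decompose

$$Bw=\hat u\hat u^\top(Bw)+(I-\hat u\hat u^\top)(Bw)\hat v\hat v^\top+(I-\hat u\hat u^\top)(Bw)(I-\hat v\hat v^\top).$$

The first two terms have rank at most one, so each has nuclear norm at most $13m$. By (14), the third has nuclear norm at most $b(w)\le13m$. Hence $\|Bw\|_*\le39m$.

Summing over an SVD gives $\|BX\|_*\le39m\|X\|_*$ for every $X$. For a top eigenvector of $B$, this reads $\kappa\le273/\mu^2$, which is the claimed upper bound.

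**Attainment of the order.** If $N=0$, then $E=A^{-1}G$ and $A$ has condition number $\kappa$. Applying (4) to $A^{-1}$ gives

$$\langle E,\operatorname{Orth}(G)\rangle=\sum_i\sigma_iu_i^\top A^{-1}u_i
\ge\kappa^{-1/2}\sum_i\sigma_i\|A^{-1}u_i\|_2\ge\kappa^{-1/2}\|E\|_F.$$

Since $\|\operatorname{Orth}(G)\|_F^2\le p$, we conclude that $\pi_T(E)\ge1/(p\kappa)$. ∎
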